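# A fast Cauchy transform and a conditional dichotomy for analytic product kernels

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

The *Discrete Gauss Transform* takes $n$ source points and $n$ query points in $\mathbb{R}^d$, and asks for the average of $e^{-\|a-b\|_2^2}$ over the sources $a$ at every query $b$. It is one case of the *product kernel transform*, in which the summand is $\prod_{i=1}^d K(a_i,b_i)$ for a fixed function $K$. Other cases are the Cauchy kernel $K(x,y)=1/(1+(x-y)^2)$, used in machine learning [RR08], and the sinc kernel, used in imaging [GLI06].

Direct summation takes time quadratic in $n$. The Fast Gauss Transform [GS91] and multipole methods [GR87] are nearly linear in $n$, but they reach error $\varepsilon$ through expansions with $(\log\frac1\varepsilon)^{\Theta(d)}$ terms. Axiotis, Makelov and Yuan [AMY] showed that for the Gaussian this exponent has to grow with $d$, unless the Orthogonal Vectors (**OV**) conjecture fails.

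It is tempting to conclude that the length of the expansion is the real obstacle. The Cauchy kernel would then be just as hard. Our first result shows that for this kernel the exponent need not depend on $d$ at all.

**Theorem 1.1.** For arbitrary points of $\mathbb{R}^d$ with $L$-bit rational coordinates, the product transform with the Cauchy kernel can be computed to additive error $2^{-L}$, with probability at least $1-1/n$, in time
$$n\cdot\Big(2+\frac{\log n}{d}\Big)^{O(d)}\cdot L^{O(1)}.$$
The implied constants are absolute.

This is $n^{1+o(1)}$ whenever $d=o(\log n)$ and $L=n^{o(1)}$. On a bounded box, a bound of the same form holds for the sinc and hyperbolic secant kernels (Corollary 5.3).

Our second result identifies what separates these kernels from the Gaussian. A function has *finite rank* if it is a finite sum of products $u(x)v(y)$ of analytic functions. We call $K$ a *quotient kernel* if it is a ratio of two functions of finite rank.

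**Theorem 1.2.** Let $K$ be real analytic on $[-1,1]^2$ and computable in polynomial time. Consider its product transform on points of $[-1,1]^d$.

(a) If $K$ is a quotient kernel, there are $\gamma,\delta>0$ such that for every constant $C$, a randomized algorithm handles all $d\le\gamma\log n$ and $\log\frac1\varepsilon\le\log^C n$ in expected time $O(n^{2-\delta})$.

(b) Otherwise, assuming the randomized **OV** conjecture, for all $\gamma,\delta>0$ there is a constant $C$ such that no $O(n^{2-\delta})$-time algorithm handles all $d\le\gamma\log n$ with $\varepsilon=n^{-C}$.

Thus, under the conjecture, higher precision forces the subquadratic range to shrink exactly when $K$ is not a quotient kernel. For example, $(1+(x-y)^2)^{\beta}$ is easy for $\beta=-1$ and hard for $\beta=-1/2$.

Both algorithms reduce the problem to itself at lower precision. For Theorem 1.1 we work modulo small primes and use discrete logarithms to lift the points to complex roots of unity. The lifted sum is again a Cauchy sum, but it is now a small algebraic integer, so a few digits of its conjugates determine it. The lower bound uses Galois conjugation, which for a non-quotient kernel can change any chosen set of entries of a generic kernel matrix.

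## 2 Preliminaries

Logarithms are to base 2, $I=[-1,1]$, and $\mathrm i=\sqrt{-1}$. Lists of points may contain repetitions. A *rectangle* in $A\times B$ is a product of nonempty sublists.

A complex number is *efficient* if it can be approximated to within $2^{-L}$ in time $\operatorname{poly}(L)$. The efficient numbers form an algebraically closed field $\Bbbk$ [KF82]. A function is efficient if its values at rational points can be approximated in time polynomial in $L$ and the input length. A *kernel* is an efficient function $K:I^2\to\mathbb{R}$ that extends holomorphically to a neighborhood of $I^2$.

**Problem 2.1** (Product kernel transform)**.** Given lists $A,B$ of $n$ rational points in $I^d$ and rational weights $w_a\in[-1,1]$, compute for every $b\in B$, to within $\varepsilon$,
$$F(b)=\frac1n\sum_{a\in A}w_a\prod_{i=1}^dK(a_i,b_i).$$

We denote this problem by $\mathbf{KT}_K(n,d,\varepsilon)$. Since $K$ is Lipschitz, we may assume that the input numbers have $O(d+\log\frac1\varepsilon)$ bits.

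**Definition 2.2.** A kernel $K$ is a *quotient kernel* if $QK=P$ on $I^2$, where $P$ and $Q\not\equiv0$ are finite sums $\sum_l u_l(x)v_l(y)$ with $u_l,v_l$ real analytic on $I$.

**Problem 2.3** (Cauchy transform)**.** Given lists $A,B$ of at most $n$ points in $\mathbb{C}^d$ and complex weights $w_a$, all with $L$-bit rational real and imaginary parts, compute for every $b\in B$, to within $2^{-L}$,
$$F(b)=\sum_{a\in A}\frac{w_a}{\prod_{i=1}^d(a_i-b_i)}.$$
Sources that agree with $b$ in some coordinate are omitted from the sum.

We denote this problem by $\mathbf{CT}(n,d,L)$. Finally, $\mathbf{OV}(n,d)$ asks whether two lists of $n$ vectors in $\{0,1\}^d$ contain an orthogonal pair, one vector from each list.

**Conjecture 2.4** (Randomized **OV** conjecture)**.** For each $\delta>0$ there is a $c$ such that no bounded-error algorithm solves $\mathbf{OV}(n,c\log n)$ in time $O(n^{2-\delta})$.

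The Strong Exponential Time Hypothesis, the traditional support for this conjecture, was refuted in 2026 (see [MIT26]). To our knowledge the conjecture itself is open. Our algorithms and reductions are unconditional.

We write $\Lambda=\Lambda(n,d)=(2+\frac{\log n}{d})^d$. This quantity increases with both arguments, is at least $\max(2^d,\log n)$, and satisfies
$$\binom{O(d+\log n)}{O(d)}\le\Lambda^{O(1)},\qquad \Lambda(n,rd)\le\Lambda^r,\qquad \Lambda(np,d)\le p\Lambda. \tag{1}$$
We also use that, for large $X$, the primes $p\equiv1\pmod 4$ in $(X,2X]$ have product $2^{\Omega(X)}$.

### 2.1 Reduction to a small box

Analytic continuation lets us move the points away from the zeros of a denominator. The auxiliary polynomial below is Barvinok's [Bar16].

**Lemma 2.5.** Fix a kernel $K$, a rational point $(x_0,y_0)\in I^2$ and $\tau>0$. For $L\ge d+\log n$, there is an $n\operatorname{poly}(L)$-time reduction from $\mathbf{KT}_K(n,d,2^{-L})$ to $O(L)$ instances of $\mathbf{KT}_K(n,d,2^{-O(L)})$ in which all $|a_i-x_0|$ and $|b_i-y_0|$ are at most $\tau$.

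*Proof.* Let $g_b(t)$ be the value of $F(b)$ when every $a_i$ is replaced by $x_0+t(a_i-x_0)$ and every $b_i$ by $y_0+t(b_i-y_0)$. On a fixed complex neighborhood $U$ of $[0,1]$, this function is holomorphic and bounded by $2^{O(d)}$. We want $g_b(1)$.

For rational $\theta<1$ close to 1, the function $\ln(1-\theta z)/\ln(1-\theta)$ maps the closed unit disc into $U$. Truncating its Taylor series and normalizing gives a fixed polynomial $\phi$ with nonnegative rational coefficients, $\phi(0)=0$ and $\phi(1)=1$, which maps some disc $|z|\le R$ with $R>1$ into $U$.

Fix a rational $0<\sigma<\min(1,R-1)$ with $\phi(\sigma)\le\tau/2$. Interpolate $g_b\circ\phi$ at the nodes $j\sigma/J$, $0\le j\le J$. Each node is an instance of the required kind. By Hermite's remainder formula, the interpolant at $z=1$ differs from $g_b(1)$ by at most $2^{O(d)}(R-\sigma)^{-J}$. The absolute values of the Lagrange coefficients sum to at most $(2J/\sigma)^J/J!=2^{O(J)}$. Hence $J=O(L)$ and accuracy $2^{-O(L)}$ at the nodes suffice. □

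## 3 Previous work

Here we review the closest lower bounds and put the classical tools in the form we need.

### 3.1 Lower bounds for kernel summation

Building on reductions of Williams [Wil18] and Chen [Che18], the authors of [AMY] rule out time $O(n^{2-\delta}(\log\frac1\varepsilon)^{d^{1/2-\eta}})$ for the Gauss transform when $6^{\omega(\log^*n)}\le d\le o(\log n)$, assuming the **OV** conjecture. Saha, Xu and Ye [SXY26] extended the underlying closest pair lower bound to every efficiently constructible superconstant dimension.

Alman, Chu, Schild and Song [ACSS20] classify *radial* kernels in dimension $\Theta(\log n)$ by their approximability by polynomials. Their easy kernels are those with short expansions. Theorem 1.2 shows that product kernels have further easy cases.

### 3.2 Bentley's divide and conquer

**Lemma 3.1** ([Ben80, Mon80])**.** Let $A,B$ be lists of at most $n$ points in $\mathbb{Q}^k$, and let $h=\lceil\log2n\rceil$. One can partition $A\times B$ into rectangles so that every point lies in at most $\binom{h+k}{k}$ of them. Each rectangle has a center $z$, whose coordinates are input numbers, such that for every $l$ either $a_l\le z_l\le b_l$ throughout the rectangle or $a_l\ge z_l\ge b_l$ throughout it. The time is $n\binom{h+k}{k}$ times a polynomial in $h$, $k$ and the bit length.

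*Proof.* Split the points into halves by their last coordinate, breaking ties arbitrarily. Recurse within each half, and recurse on the two cross rectangles with the last coordinate dropped. The number of rectangles containing a given point obeys $N(h,k)\le N(h-1,k)+N(h,k-1)$. □

### 3.3 Greengard and Rokhlin's multipole method

The next two lemmas adapt the multipole method [GR87] to Problem 2.3.

**Lemma 3.2.** Given an instance of $\mathbf{CT}(n,d,L)$, in time $n\Lambda^{O(1)}L^{O(1)}$ one can partition the pairs that differ in every coordinate into rectangles, with each point in $\Lambda^{O(1)}$ of them. On each rectangle one obtains $O(L)$-bit Gaussian rationals with
$$\frac1{a_i-b_i}=\frac{f_i(a)\,g_i(b)}{1-\alpha_i(a)\beta_i(b)},\qquad|\alpha_i(a)|\le1,\quad|\beta_i(b)|\le\tfrac12 .$$

*Proof.* Apply Lemma 3.1 to the $2d$ real and imaginary parts. In a rectangle with center $z\in\mathbb{C}^d$, for each $i$ all the numbers $a_i-z_i$ and $z_i-b_i$ lie in one closed quadrant. Choose $\omega_i\in\{\pm1\pm\mathrm i\}$ so that $u_i=\omega_i(a_i-z_i)$ and $v_i=\omega_i(z_i-b_i)$ lie in the sector $|\operatorname{Im}|\le\operatorname{Re}$. Then $1/(a_i-b_i)=\omega_i/(u_i+v_i)$.

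Apply Lemma 3.1 again within this rectangle, to the vectors $(\operatorname{Re}u_i)_i$ and $(\operatorname{Re}v_i)_i$. Consider a coordinate in which $\operatorname{Re}u_i\le R\le\operatorname{Re}v_i$.

If $R>0$, then $u_i$ lies in the triangle with vertices $0$ and $R(1\pm\mathrm i)$. So $|R-u_i|\le R$, while $|v_i+R|\ge2R$. We take
$$\alpha_i=\frac{R-u_i}{R},\qquad\beta_i=\frac R{v_i+R},\qquad\text{so that}\quad u_i+v_i=(v_i+R)(1-\alpha_i\beta_i).$$
If $R=0$, then $u_i=0$. We delete the queries with $v_i=0$ and take $\alpha_i=\beta_i=0$.

The opposite order is symmetric, after moving a factor of 2 between $\alpha_i$ and $\beta_i$. The size and time bounds follow from (1). □

**Lemma 3.3.** Given an instance of $\mathbf{CT}(n,d,L)$ and an integer $J\ge1$, in time $n\Lambda^{O(1)}\binom{J+d}{d}\operatorname{poly}(L,J)$ one can approximate every $F(b)$ with error at most
$$2^{-J}+6^d(2/3)^J\sum_a|w_a|\prod_i|a_i-b_i|^{-1},$$
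where the sum omits the same sources as $F(b)$.

*Proof.* On each rectangle of Lemma 3.2, replace $\prod_i(1-\alpha_i\beta_i)^{-1}$ by $\sum_{|k|\le J}\alpha^k\beta^k$, where $k\in\mathbb{N}^d$. The tail is at most
$$\sum_{|k|>J}2^{-|k|}\le(2/3)^J\sum_k(3/4)^{|k|}=(2/3)^J4^d,$$
and the exact product has modulus at least $(2/3)^d$. For each $k$, sum over the sources once and reuse the result for all queries. Working with $\operatorname{poly}(d,L,J,\log n)$ bits keeps the rounding error below $2^{-J}$. □

Reaching error $2^{-L}$ this way costs $L^{\Omega(d)}$ for large $L$. For $d=1$, Problem 2.3 is Trummer's problem, which has an exact algorithm with nearly linearly many arithmetic operations [Ger88]. For general $d$, we know of no earlier bound that is nearly linear in $n$ and has an exponent of $L$ independent of $d$.

### 3.4 Kedlaya and Umans' modular evaluation

Kedlaya and Umans [KU11] evaluate multivariate polynomials by repeatedly lifting to $\mathbb{Z}$ and reducing modulo small primes. Prime powers are used for this purpose in [BGG+22], and the method is applied to numerical evaluation in [GHH+23]. We borrow these ideas. The algorithms themselves take time at least the number of coefficients, which here is $L^{\Theta(d)}$.

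## 4 The hardness of non-quotient kernels

In this section we prove Theorem 1.2(b).

### 4.1 Conjugating a kernel matrix

A $q\times q$ *kernel matrix* is a matrix $(K(x_i,y_j))_{i,j\le q}$ with rational nodes $x_i,y_j\in I$. Call $M\in\Bbbk^{q\times q}$ *admissible* if every polynomial over $\Bbbk$ that vanishes on all kernel matrices also vanishes at $M$.

**Lemma 4.1.** Let $K$ be a kernel.

(a) If $K$ is a quotient kernel, then $P$ and $Q$ can be chosen to be polynomials, with efficient real coefficients, in finitely many functions $K(x,y_j)$ and $K(x_i,y)$ with rational $x_i,y_j$.

(b) Otherwise, for every $q$ and every $Z\subseteq[q]^2$, there are admissible $M_1,M_2$ such that $M_1-M_2$ has support exactly $Z$.

*Proof.* Let $x_1,x_2,\dots$ and $y_1,y_2,\dots$ be variables ranging over $I$. The complex-valued analytic functions of finitely many of these variables form an integral domain. Embed it in an algebraically closed field $\Omega$ of infinite transcendence degree over it. Put $k_{ij}=K(x_i,y_j)\in\Omega$.

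Let $\kappa_r\in\{1,2,\dots,\infty\}$ be the degree of one entry of an $(r+1)\times(r+1)$ submatrix of $(k_{ij})$ over the field generated by $\Bbbk$ and the other entries of that submatrix. Permuting the variables shows that $\kappa_r$ depends on neither the submatrix nor the entry. So it is non-increasing in $r$. Fix an $r$ from which on it equals its limit $\kappa$.

*Case $\kappa=1$.* Then $Qk_{r+1,r+1}=P$, where $P$ and $Q$ are polynomials over $\Bbbk$ in the other entries of the leading submatrix, and $Q$ is a nonzero function. Give $x_1,\dots,x_r,y_1,\dots,y_r$ rational values for which $Q$ does not vanish identically in $(x_{r+1},y_{r+1})$. Taking real or imaginary parts shows that $K$ is a quotient kernel of the form in (a).

*Case $\kappa\ge2$.* In the leading $(r+q)\times(r+q)$ submatrix, let $E$ be the field generated by $\Bbbk$ and the first $r$ rows and columns. Call the other $q^2$ entries *inner*, and index them by $[q]^2$.

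An inner entry has degree at most $\kappa_r=\kappa$ over $E$. It has degree $\kappa_{r+q-1}=\kappa$ over the field generated by all the other entries. It therefore has degree $\kappa$ over every field in between.

If $\kappa$ is finite, the minimal polynomial of an inner entry over $E$ thus stays irreducible when other inner entries are adjoined. Adjoining them one at a time, we can define an $E$-embedding $\sigma$ into $\Omega$ that sends each inner entry to any prescribed root of its minimal polynomial. If $\kappa=\infty$, the inner entries are algebraically independent over $E$, and $\sigma$ may send each $k_{ij}$ to either $k_{ij}$ or $k_{ij}+1$. In both cases we can arrange that $\sigma k_{ij}\ne k_{ij}$ exactly for $(i,j)\in Z$.

Consider the $\Bbbk$-algebra generated by the inner entries, their images under $\sigma$, and the inverses of $k_{ij}-\sigma k_{ij}$ for $(i,j)\in Z$. By the Nullstellensatz it has a $\Bbbk$-algebra homomorphism to $\Bbbk$. Let $M_1$ and $M_2$ be the images of $(k_{ij})$ and $(\sigma k_{ij})$. Their difference has support $Z$. A polynomial over $\Bbbk$ that vanishes on all kernel matrices vanishes at $(k_{ij})$ by continuity, and hence at $(\sigma k_{ij})$. So $M_1$ and $M_2$ are admissible.

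It remains to show that a quotient kernel cannot have $\kappa\ge2$. Suppose it does, and write $k_{ij}=P_{ij}/Q_{ij}$, where both matrices have rank at most $D$. Take $q>2D^2$ and let $Z$ be the diagonal. Extend $\sigma$ to a field containing the entries of these two matrices. Then $(P_{ij}\,\sigma Q_{ij}-\sigma P_{ij}\,Q_{ij})$ is a nonsingular diagonal $q\times q$ matrix of rank at most $2D^2$, a contradiction. □

Part (a) makes examples easy to check.

**Corollary 4.2.** The Gaussian $e^{-(x-y)^2}$ is not a quotient kernel. Neither is $(1+(x-y)^2)^\beta$ for rational $\beta\notin\mathbb{Z}$.

*Proof.* Otherwise take $P,Q$ as in Lemma 4.1(a), and fix an irrational $y$ with $Q(\cdot,y)\not\equiv0$.

For the Gaussian, both sides of $QK=P$ are combinations of the linearly independent functions $e^{-kx^2+\lambda x}$. Every $\lambda$ on the left is irrational and every $\lambda$ on the right is rational, which is impossible.

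For the second kernel, continue the identity in $x$ along a loop around $y+\mathrm i$ that encloses no other branch point. This fixes $P$ and $Q$ but multiplies $K$ by $e^{2\pi\mathrm i\beta}\ne1$. □

### 4.2 Reduction from OV to the kernel transform

An admissible matrix need not be a kernel matrix, but its tensor powers are short combinations of tensor powers of kernel matrices. The same dimension count is used for asymptotic tensor rank in [KM25]. As in Curticapean's block interpolation [Cur15], we apply it to blocks of constant size.

**Lemma 4.3.** Let $K$ be a non-quotient kernel and fix $\ell\ge1$. There is an $s$ such that, for all multiples $m$ of $s$, there is a deterministic $16^m n\operatorname{poly}(m,\log n)$-time reduction from $\mathbf{OV}(n,\ell m)$ to at most $16^m$ instances of $\mathbf{KT}_K(n,2m,2^{-O(m)}/n)$ with unit weights. The implied constants depend on $K$ and $\ell$.

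*Proof.* Let $q=2^\ell$, and let $Z$ be the set of orthogonal pairs in $\{0,1\}^\ell\times\{0,1\}^\ell$. Take $H=M_1-M_2$ from Lemma 4.1(b).

Let $M$ be admissible. A $\Bbbk$-linear functional that vanishes on $N^{\otimes j}$ for all kernel matrices $N$ defines a polynomial in $N$, so it also vanishes on $M^{\otimes j}$. Hence $M^{\otimes j}$ lies in the $\Bbbk$-span of the $N^{\otimes j}$. This span has dimension at most the number of monomials of degree $j$ in $q^2$ variables, which is at most $(j+1)^{q^2}$.

Expanding $(M_1-M_2)^{\otimes s}$ therefore writes $H^{\otimes s}$ as a combination of at most $2^s(s+1)^{2q^2}$ products $N_1\otimes\dots\otimes N_s$ of kernel matrices. Fix $s$ so that this number is at most $4^s$. The identity involves finitely many rational nodes and efficient coefficients, which we build into the reduction.

Taking its $(m/s)$-th tensor power expresses $H^{\otimes m}$ through at most $4^m$ products. Multiplying entrywise by the complex conjugate gives, for $u,v\in\{0,1\}^{\ell m}$,
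$$|H^{\otimes m}(u,v)|^2=\sum_{j\le16^m}c_j\prod_{i=1}^{2m}K\big(a^{j}_i(u),b^{j}_i(v)\big),\qquad|c_j|\le2^{O(m)}.$$
The left side is zero if $\langle u,v\rangle\ne0$, and at least $2^{-O(m)}$ otherwise. So its average over $u$ in the first list, computed to within $2^{-O(m)}/n$, tells us whether $v$ has an orthogonal partner. This takes one transform for each $j$.

**Running time:** Each coordinate of each point is a table lookup. Each $c_j$ is a product of $O(m)$ fixed efficient numbers and is needed to $O(m+\log n)$ bits. □

*Proof of Theorem 1.2(b).* We may assume $\delta\le1$. Take $c$ from Conjecture 2.4 for $\delta/2$. Choose $\ell$ so large that $m=\frac c\ell\log n+O(1)$ satisfies $2m\le\gamma\log n$ and $16^m\le n^{\delta/3}$ for large $n$. Pad the vectors with zeros to length $\ell m$ and apply Lemma 4.3. The required accuracy is $n^{-C}$ for a constant $C$.

An $O(n^{2-\delta})$-time transform, amplified by taking medians, would now solve $\mathbf{OV}(n,c\log n)$ in time $O(n^{2-\delta/2})$. □

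## 5 Algorithms for quotient kernels

Sections 5.1 and 5.2 prove Theorem 1.1. Sections 5.3 and 5.4 prove Theorem 1.2(a).

### 5.1 From a finite field to the unit circle

Let $G_M(z)=1+z+\dots+z^{M-1}$. The product below has $M^d$ monomials, but the running time is polynomial in $p$.

**Lemma 5.1.** Let $p>dM+1$ be prime. Given lists $A,B$ of at most $n$ points in $\mathbb{F}_p^d$ and weights in $\mathbb{F}_p$, one can compute
$$\sum_{a\in A}w_a\prod_{i=1}^dG_M(a_ib_i)$$
for all $b\in B$, with probability at least $2/3$, in time $n\Lambda^{O(1)}p^{O(1)}$.

*Proof.* *Step 1: randomize.* As in [BF90], pass a random line through the instance. Choose $r\in\mathbb{F}_p^d$ uniformly and replace each $a_i$ by $(1+r_it)a_i$. Each sum becomes a polynomial in $t$ of degree less than $dM$. It suffices to evaluate these polynomials at $t=1,\dots,dM$ and interpolate at $t=0$.

Fix such a $t$. The multipliers $1+r_it$ are independent and uniform in $\mathbb{F}_p$. Split both lists by their patterns of zero coordinates. In each of the at most $4^d$ resulting instances, drop the coordinates with $a_ib_i=0$, whose factor is 1. From now on all coordinates are nonzero.

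*Step 2: lift.* Let $N=p-1$ and let $g$ generate $\mathbb{F}_p^*$. Write $a_i=g^{\xi_i(a)}$ and $b_i=g^{\eta_i(b)}$ with exponents in $[0,N)$. Regard $w_a$ as an integer in $[0,p)$, and define
$$Y_b(X)=\sum_aw_a\prod_iG_M\big(X^{\xi_i(a)+\eta_i(b)}\big)\in\mathbb{Z}[X].$$
We want $Y_b(g)\in\mathbb{F}_p$.

For $0\le j<N$ put $T_{b,j}=\sum_\zeta\zeta^{-j}Y_b(\zeta)$, summing over the primitive complex $N$-th roots of unity. This is the trace of an algebraic integer, so it lies in $\mathbb{Z}$. By orthogonality of characters, $\sum_jT_{b,j}X^j-NY_b(X)$ vanishes at every primitive $\zeta$. It is therefore divisible in $\mathbb{Z}[X]$ by the $N$-th cyclotomic polynomial, which has $g$ as a root modulo $p$. As $N\equiv-1$,
$$Y_b(g)=-\sum_jT_{b,j}\,g^j\quad\text{in }\mathbb{F}_p .$$
So it suffices to approximate each $Y_b(\zeta)$ to within $1/(4N)$ and round the $T_{b,j}$ to integers.

*Step 3: recognize Cauchy sums.* Fix $\zeta$, and let $\hat a_i=\zeta^{-\xi_i(a)}$ and $\hat b_i=\zeta^{\eta_i(b)}$. The $i$-th factor of a term of $Y_b(\zeta)$ equals $M$ if $\hat a_i=\hat b_i$, and otherwise equals
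$$\frac{\hat a_i-\hat a_i^{1-M}\hat b_i^{M}}{\hat a_i-\hat b_i}.$$
For each $S\subseteq[d]$, group the points by their coordinates in $S$. Within each group, expand the numerators of the factors outside $S$. This gives Cauchy transforms in the coordinates outside $S$. Since those omit pairs with a further equal coordinate, each pair is counted for exactly one $S$.

Thus $Y_b(\zeta)$ is a combination of at most $3^d$ Cauchy transforms, with weights of modulus less than $p$ and coefficients of modulus $M^{|S|}$.

*Step 4: bound the precision.* Put $\psi(1)=M$ and $\psi(z)=|1-z|^{-1}$ for $z\ne1$. Including its coefficient, each term contributed by a pair $(a,b)$ in Step 3 has modulus at most $p\,\Pi(a,b)$, where
$$\Pi(a,b)=\prod_i\psi(\hat b_i/\hat a_i).$$
Condition on which multipliers vanish. The ratios $\hat b_i/\hat a_i$ are then independent uniform $N$-th roots of unity. For such a root $z$, the bound $|1-e^{2\pi\mathrm ik/N}|\ge4k/N$ for $1\le k\le N/2$ gives
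$$\mathbb{E}\,\psi(z)^{1/2}\le\frac{\sqrt M}N+\frac2N\sum_{1\le k\le N/2}\sqrt{\frac N{4k}}\le1+\sqrt2<3 .$$
Apply Markov's inequality and a union bound over all $a,b,t,\zeta$. With probability at least $2/3$, every $\Pi(a,b)$ is at most $9^d(3n^2p^2)^2$.

Now absorb $M^{|S|}$ into the weights and use Lemma 3.3 with $J=O(d+\log(np))$. The total error in $Y_b(\zeta)$ is then below $1/(8N)$.

To make the inputs rational, we round the roots and weights to $O(d\log p+\log n)$ bits, rounding equal roots in the same way. Distinct roots are at least $4/N$ apart, so this adds error less than $1/(8N)$.

**Running time:** There are fewer than $p^2$ pairs $(t,\zeta)$. For each of them, every point takes part in $2^{O(d)}$ calls to Lemma 3.3, and $\binom{J+d}{d}\le(p\Lambda)^{O(1)}$ by (1). Discrete logarithms are read from a table of size $p$. □

### 5.2 The Fast Cauchy Transform

**Theorem 5.2.** $\mathbf{CT}(n,d,L)$ can be solved with probability at least $1-1/n$ in time $n\Lambda^{O(1)}L^{O(1)}$.

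*Proof.* We may assume $L\ge d+\log n$. Apply Lemma 3.2. On each rectangle we need
$$\prod_ig_i(b)\cdot\sum_aw'_a\prod_i\frac1{1-\alpha_i\beta_i},\qquad w'_a=w_a\prod_if_i(a).$$
Both $w_a'$ and $\prod_ig_i(b)$ have modulus at most $2^{O(dL)}$. Replace each fraction by $G_M(\alpha_i\beta_i)$. Round the real and imaginary parts of $w'_a,\alpha_i,\beta_i$ toward zero to multiples of $2^{-M}$. The total error at each query is at most $2^{O(dL)-M}$, so some $M=O(dL)$ suffices.

After rounding,
$$2^{2dM^2}\sum_aw'_a\prod_iG_M(\alpha_i\beta_i)$$
is a Gaussian integer with $O(dM^2)$ bits. It is determined by its residues modulo the primes $p\equiv1\pmod4$ in $(X,2X]$, for a suitable $X=\Theta(dM^2)$. For each such prime, the two homomorphisms $\mathbb{Z}[\mathrm i,\frac12]\to\mathbb{F}_p$ determine the residue, and Lemma 5.1 computes both images. Chinese remaindering then recovers the sum exactly.

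**Running time:** The rectangles have $n\Lambda^{O(1)}$ points in total, and $X=L^{O(1)}$. We repeat each call to Lemma 5.1 $O(L)$ times and take the majority. This makes all the calls correct with probability at least $1-1/n$. □

*Proof of Theorem 1.1.* We have $1+(x-y)^2=(x-(y+\mathrm i))(x-(y-\mathrm i))$. So the transform is an instance of $\mathbf{CT}(n,2d,O(L))$, divided by $n$. □

More generally, call a kernel *split* if
$$K(x,y)\prod_{j=1}^r\big(g_j(x)-h_j(y)\big)=\sum_{l=1}^Du_l(x)v_l(y)$$
for efficient complex-valued analytic functions on $I$, with the product not identically zero. Examples are $\sin(x-y)/(x-y)$ and $\operatorname{sech}(x-y)=2e^xe^y/(e^{2x}+e^{2y})$.

**Corollary 5.3.** For a split kernel $K$, the problem $\mathbf{KT}_K(n,d,2^{-L})$ can be solved with probability at least $1-1/n$ in time $n\Lambda^{O(1)}L^{O(1)}$. The constants depend only on $K$.

*Proof.* We may assume $L\ge d+\log n$. By Lemma 2.5, move to a box on which all $|g_j(x)-h_j(y)|$ are bounded away from zero. Expand the numerators and round all function values. Each resulting transform becomes $D^d$ instances of $\mathbf{CT}(n,rd,O(L))$. Apply Theorem 5.2, amplified by taking medians. □

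### 5.3 Shortening a rational series

A general denominator does not factor in this way, so we need another source of savings. For $x\in\mathbb{Z}^m$ let
$$F_x(t)=\prod_{i=1}^m\frac1{1-x_it}.$$
Modulo $p$, all poles of $F_x$ lie in $\mathbb{F}_p^*$. For random $x$ they have low order, so a short initial segment of the series determines the rest. As in the probabilistic polynomials of [AW15], we interpolate on typical inputs. We then correct the atypical ones exactly.

Fix an integer $D\ge1$ and let $\delta_0=1/(30D)$. Define the *potential* of a rectangle by
$$\varphi(A,B)=|A|^{1-\delta_0}|B|+|A||B|^{1-\delta_0}\ \ge\ |A|+|B|.$$
If both lists are split into at most $G$ parts, then by concavity the resulting rectangles have total potential at most $G^{\delta_0}\varphi(A,B)$.

For a real parameter $R$, write $\rho=\min(R,m)$. An *instance of level $R$* is built as follows.

1. Start with a prime $p'$ such that $2R\rho^{0.2}<p'\le R^3$.
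2. Take arbitrary lists $A,B$ whose points consist of $m$ blocks $a_i,b_i\in\{0,\dots,p'-1\}^D$.
3. Choose $r_1,\dots,r_m$ independently and uniformly from $\{0,\dots,p'-1\}$. Multiply the $i$-th block of every source by $1+p'r_i$.

The last step changes nothing modulo $p'$. With $x_i=\langle a_i,b_i\rangle$, the task is to compute, for every $b$, the integer coefficients of $\sum_aF_x(t)$ up to degree $Rm$.

**Lemma 5.4.** Let $R_0$ be a sufficiently large constant in terms of $D$, let $C$ be any constant, and let $m$ be large. Instances of level $R\le m^C$ with $|A|,|B|\le2^{R_0m}$ can be solved without error in expected time $R_0^{7Dm}\varphi(A,B)$. The expectation includes the choice of the $r_i$.

*Proof.* Each block takes at most $R^{3D}$ values. The partition of a list by the value of a block does not depend on the $r_i$. Splitting both lists by one block multiplies the potential by at most $R^{0.1}$.

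If $R<R_0$, merge equal points and sum directly, in time $(|A|+|B|+R_0^{6Dm})\operatorname{poly}(m)$. Otherwise set
$$R'=R\rho^{-0.2},\qquad k=\lceil m\rho^{-0.1}\rceil,\qquad\mu=\lceil m\rho^{-0.5}\rceil.$$
The required coefficients have $O(Rm\log R)$ bits. The product of $p^k$ over the primes $p\in(R\rho^{0.2},2R\rho^{0.2}]$ is $2^{\Omega(Rm\rho^{0.1})}$, which is larger. So it suffices to work modulo each such $p^k$. Fix $p$, and note that
$$2R<p\le R'^3,\qquad p\mu\le R'm,\qquad\mu\ge\sqrt m .$$

Reduce the current points modulo $p$ and draw one set of fresh multipliers. This gives an instance of level $R'$ with prime $p$. Let $\tilde x_i$ be its inner products, and let $c_i=x_i\bmod p\in[0,p)$. Then $x\equiv c\equiv\tilde x\pmod p$. We shall express $F_x$ through the first $p\mu+1$ coefficients of $F_{\tilde x}$.

*Changing lifts.* If $y\equiv z\pmod p$, then
$$\theta(y,z)=\frac{1-zt}{1-yt}-1\in p\,\mathbb{Z}[[t]].$$
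So for congruent vectors $y,z$,
$$F_y\equiv F_z\sum_{T\subseteq[m],\,|T|<k}\ \prod_{i\in T}\theta(y_i,z_i)\pmod{p^k}. \tag{2}$$

*Extending the series.* For $1\le j<p$, let $\nu_j$ be the number of $i$ with $c_i=j$. Put $E_\nu=\prod_j(1-jt)^{\max(\nu_j,\mu)}$. Then $E_\nu F_c$ is a polynomial of degree at most $p\mu$. Hence $F_c=\mathcal{E}_\nu(F_c)$, where
$$\mathcal{E}_\nu(f)=E_\nu^{-1}\cdot\big(E_\nu f\bmod t^{p\mu+1}\big).$$
This is a linear map on $\mathbb{Z}[[t]]$ that reads only the first $p\mu+1$ coefficients of $f$. Binomial inversion gives
$$\mathcal{E}_\nu=\sum_{s\le\nu}\prod_j\binom{\nu_j}{s_j}\Delta_s,\qquad\Delta_s=\sum_{\nu'\le s}(-1)^{|s|-|\nu'|}\prod_j\binom{s_j}{\nu'_j}\mathcal{E}_{\nu'} .$$
If $1\le s_j\le\mu$ for some $j$, then $\mathcal{E}_{\nu'}$ does not depend on $\nu'_j$ in the second sum, and so $\Delta_s=0$.

Call a partial assignment $\sigma:S\to\{1,\dots,p-1\}$, with $S\subseteq[m]$, *heavy* if each value it uses is used more than $\mu$ times. The empty assignment is heavy. Write $\sigma\subseteq c$ if $c$ extends $\sigma$, and let $\Delta_\sigma=\Delta_s$ with $s_j=|\sigma^{-1}(j)|$. The product $\prod_j\binom{\nu_j}{s_j}$ counts the $\sigma\subseteq c$ with these multiplicities. Therefore
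$$F_c=\sum_{\sigma\text{ heavy},\ \sigma\subseteq c}\Delta_\sigma(F_c).$$
Combining this with two uses of (2), we get
$$F_x\equiv\sum_{|T|,|T'|<k}\ \sum_{\sigma\text{ heavy},\ \sigma\subseteq c}\ \prod_{i\in T}\theta(x_i,c_i)\cdot\Delta_\sigma\Big(F_{\tilde x}\prod_{i\in T'}\theta(c_i,\tilde x_i)\Big)\pmod{p^k}. \tag{3}$$

*The algorithm.* For fixed $T,T',\sigma$, everything in (3) other than $F_{\tilde x}$ depends only on the blocks in $T\cup T'\cup S$. Split both lists by these blocks. On each resulting rectangle with $\sigma\subseteq c$, compute $\sum_aF_{\tilde x}$ recursively at level $R'$. Then apply the linear map in (3) to the answer at each query, and add up. By (3), the result is correct for all random choices.

**Running time:** For $i\in S$, the event $c_i=\sigma(i)\ne0$ allows at most one residue of $r_i$ modulo $p$. Since $p<p'$, it has probability at most $2/p$. So after splitting by $S$, the rectangles with $\sigma\subseteq c$ have expected total potential at most $z^{|S|}\varphi(A,B)$, where $z=2R^{0.1}/p$.

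For $s>\mu$ we have $\binom msz^s\le(3\sqrt\rho\,z)^s\le R^{-s/2}$. Therefore
$$\sum_{\sigma\text{ heavy}}z^{|S|}\le\Big(1+\sum_{s>\mu}\binom msz^s\Big)^{p}\le\Big(1+\frac1p\Big)^p<3. \tag{4}$$
The choices of $T,T'$ and the further splitting multiply the potential by $2^{O(m\rho^{-0.1}\log R)}$. The rectangles do not depend on the fresh multipliers, so each recursive call is a correctly distributed instance of level $R'$.

To list the rectangles, order the entries of $\sigma$ by value and then by index, and search the tree of prefixes, splitting by one block at a time. Only prefixes with a surviving rectangle are extended. Processing a rectangle takes $\operatorname{poly}(m)$ time per point. Each prefix consists of a heavy assignment and a constant one. By (4), the expected total potential in this search is at most $3p(1+z)^m\varphi(A,B)\le3p\,2^m\varphi(A,B)$.

A heavy assignment uses at most $\sqrt m$ values, so $\Delta_\sigma$ has at most $(m+1)^{\sqrt m}$ terms. Applying the map in (3) thus costs $2^{o(m)}$ per query.

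Let $\Gamma(R)$ be the worst ratio of expected time to potential at level $R$. We have shown
$$\Gamma(R)\le\operatorname{poly}(m)\cdot2^{O(m\rho^{-0.1}\log R)}\cdot\big(2^m+\Gamma(R')\big).$$
There are $O(C)$ levels with $R>m$, and at each of them $\rho^{-0.1}\log R=o(1)$. After that $R'=R^{0.8}$. So there are $O(\log\log m)$ further levels, over which $\sum R^{-0.1}\log R$ is bounded by an absolute constant. Hence $\Gamma(R)\le2^{O(m)}R_0^{6Dm}\le R_0^{7Dm}$. □

### 5.4 General quotient kernels

*Proof of Theorem 1.2(a).* By Lemma 4.1(a), we may write $K=P/Q$ with efficient factors. Choose a rational point where $Q\ne0$, and scale so that $Q=1$ there. Let $D$ bound the number of products in $P$ and in $1-Q$, and write $1-Q(x,y)=\langle u(x),v(y)\rangle$ with $u(x),v(y)\in\mathbb{R}^D$.

Choose $R_0\ge D$ large enough for Lemma 5.4 and such that $8D\log R_0\le\delta_0R_0/4$. Set
$$\gamma=1/R_0,\qquad\delta=\delta_0/2,\qquad m=\lceil\gamma\log n\rceil.$$
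None of these depends on $C$. We may assume $C\ge2$ and $\varepsilon=2^{-L}$ with $L=\lceil\log^Cn\rceil$.

By Lemma 2.5, we may assume that all points lie in a box on which $|1-Q|\le1/5$. Expand the numerators into $D^d$ terms, each a source weight times a query multiplier, both of modulus at most $2^{O(d)}$. Round the weights to $O(L)$ bits and split them by sign and binary digit.

It remains to compute unweighted sums of $\prod_i(1-x_i)^{-1}$ over sublists of $A$, to within $2^{-O(L)}$, where $x_i=\langle u(a_i),v(b_i)\rangle$. Pad with zero blocks so that there are $m$ factors. Round $u$ and $v$ to dyadic numbers with $O(L)$ bits, which keeps $|x_i|\le1/4$. The coefficient of $t^j$ in $F_x$ then has modulus at most $2^{m+j}4^{-j}$. So the first $O(L)$ coefficients give $F_x(1)$ accurately enough.

Scale $u$ and $v$ to integers. The required coefficient sums become integers with $O(L^2)$ bits. Take $R=L^2=m^{O(C)}$. For each prime $p'\in(R^2,2R^2]$, reduce the points modulo $p'$ and form an instance of level $R$. Its answer is congruent modulo $p'$ to the one we want. Solve these instances by Lemma 5.4 and apply Chinese remaindering.

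**Running time:** The expected total is
$$\operatorname{poly}(L)\cdot D^dR_0^{7Dm}\cdot n^{2-\delta_0}\le\operatorname{poly}(L)\cdot n^{2-3\delta_0/4}=O(n^{2-\delta}).\qquad\square$$

### 5.5 Barriers to improving the algorithms

Under Conjecture 2.4, the exponential dependence on $d$ in Theorem 1.1 cannot be removed. In an instance of $\mathbf{OV}(n,d)$, encode the bits $0,1$ as $011,110$ in the first list and as $010,001$ in the second, and scale all points by $n$. The Cauchy kernel then takes the value $(1+n^2)^{-d-2\langle u,v\rangle}$. So $L=O(d\log n)$ bits detect an orthogonal pair, which rules out time $n^{2-\delta}2^{o(d)}L^{O(1)}$.

Two gaps remain. We obtain almost linear time only for split kernels, and we do not know whether it is possible for all quotient kernels. Also, Theorem 1.2(b) does not say how fast $C$ must grow as $\gamma$ shrinks, whereas [AMY] give an explicit tradeoff for the Gaussian. Finally, we have not optimized the exponent of $L$ in Theorem 1.1, and we do not claim that the algorithms are practical.

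## References

[ACSS20] Josh Alman, Timothy Chu, Aaron Schild, and Zhao Song. Algorithms and hardness for linear algebra on geometric graphs. In *FOCS*, 2020.

[AMY] Kyriakos Axiotis, Aleksandar Makelov, and Chenyang Yuan. Hardness results for the Discrete Gauss Transform. Manuscript.

[AW15] Josh Alman and Ryan Williams. Probabilistic polynomials and Hamming nearest neighbors. In *FOCS*, 2015.

[Bar16] Alexander Barvinok. *Combinatorics and Complexity of Partition Functions*. Springer, 2016.

[Ben80] Jon Bentley. Multidimensional divide-and-conquer. *Communications of the ACM*, 23(4), 1980.

[BF90] Donald Beaver and Joan Feigenbaum. Hiding instances in multioracle queries. In *STACS*, 1990.

[BGG+22] Vishwas Bhargava, Sumanta Ghosh, Zeyu Guo, Mrinal Kumar, and Chris Umans. Fast multivariate multipoint evaluation over all finite fields. In *FOCS*, 2022.

[Che18] Lijie Chen. On the hardness of approximate and exact (bichromatic) maximum inner product. *arXiv:1802.02325*, 2018.

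[Cur15] Radu Curticapean. Block interpolation: a framework for tight exponential-time counting complexity. In *ICALP*, 2015.

[Ger88] Apostolos Gerasoulis. A fast algorithm for the multiplication of generalized Hilbert matrices with vectors. *Mathematics of Computation*, 50, 1988.

[GHH+23] Sumanta Ghosh, Prahladh Harsha, Simao Herdade, Mrinal Kumar, and Ramprasad Saptharishi. Fast numerical multivariate multipoint evaluation. *arXiv:2304.01191*, 2023.

[GLI06] Leslie Greengard, June-Yub Lee, and Souheil Inati. The fast sinc transform and image reconstruction from nonuniform samples in k-space. *Communications in Applied Mathematics and Computational Science*, 1, 2006.

[GR87] Leslie Greengard and Vladimir Rokhlin. A fast algorithm for particle simulations. *Journal of Computational Physics*, 73, 1987.

[GS91] Leslie Greengard and John Strain. The fast Gauss transform. *SIAM Journal on Scientific and Statistical Computing*, 12(1), 1991.

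[KF82] Ker-I Ko and Harvey Friedman. Computational complexity of real functions. *Theoretical Computer Science*, 20, 1982.

[KM25] Petteri Kaski and Mateusz Michałek. A universal sequence of tensors for the asymptotic rank conjecture. In *ITCS*, 2025.

[KU11] Kiran Kedlaya and Chris Umans. Fast polynomial factorization and modular composition. *SIAM Journal on Computing*, 40(6), 2011.

[MIT26] MIT Hardness Group, Josh Brunner, Erik Demaine, Fabian Frei, Timothy Gomez, Markus Hecher, Jeffery Li, and Jayson Lynch. ETH is dead, long live SH. *arXiv:2611.02650*, 2026.

[Mon80] Louis Monier. Combinatorial solutions of multidimensional divide-and-conquer recurrences. *Journal of Algorithms*, 1, 1980.

[RR08] Ali Rahimi and Benjamin Recht. Random features for large-scale kernel machines. In *Advances in Neural Information Processing Systems*, 2008.

[SXY26] Barna Saha, Yinzhan Xu, and Christopher Ye. Furthest pair requires quadratic time in superconstant dimension under SETH. *arXiv:2606.25887*, 2026.

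[Wil18] Ryan Williams. On the difference between closest, furthest, and orthogonal pairs: nearly-linear vs barely-subquadratic complexity. In *SODA*, 2018.
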